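\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Property}

\newenvironment{keyword}{\par{\noindent\bf Keywords:}}{\par}

\begin{document}

\title{Approximability of robust recoverable and two-stage selection\\
with scenario sets of low rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the robust recoverable and two-stage problems of selecting $p$ out of $n$
items under an explicit list of second-stage cost scenarios. Unless P=NP, the first problem is not
approximable and the second one has no constant approximation ratio. We ask how many linearly
independent scenarios such lower bounds need, and classify both problems for every fixed rank of the
scenario set. Rank one is polynomially solvable. For rank two, the recoverable problem has a constant
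approximation ratio, but every ratio below $5/4$ is NP-hard. For rank three, the ratio $2^{n^c}$ is
NP-hard for every constant~$c$. For rank four, it is strongly NP-hard to decide whether the optimum
is zero. The two-stage problem behaves differently: it has a deterministic PTAS for every fixed rank
and, unless P=NP, no FPTAS for rank two. The recovery parameter is a part of the input, and the
lower bounds for ranks two and three use exponentially large costs written in binary.
\end{abstract}

\begin{keyword}
robust optimization; selection problem; hardness of approximation; approximation scheme; low rank
\end{keyword}

\section{Introduction}

In the \textsc{Selection} problem one looks for $p$ items of the least total cost in a set $E$ of
$n$ items. Kasperski and Zieli\'nski~\cite{KZ17} studied two robust versions of it, in which the
first-stage costs are known and the second-stage costs come from a scenario set~$\mathcal{U}$. In
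\textsc{Two-Stage Selection} some items are bought at once and the missing ones after the scenario is
known. In \textsc{Recoverable Selection} all $p$ items are chosen at once, at most $k$ of them are
exchanged later, and the selection is paid for in each stage. The objective is the total cost under a
worst scenario.

For interval costs a single scenario dominates all the others, and both problems are polynomially
solvable~\cite{KZ17}, in fact in linear time~\cite{KZ17,LLW21}. For a list of $K$ scenarios the
following is shown in~\cite{KZ17}. Both problems are NP-hard for $K=2$. If $K$ is unbounded and
P$\neq$NP, then \textsc{Recoverable Selection} has no approximation algorithm, and
\textsc{Two-Stage Selection} has no ratio $o(\log n)$. The latter problem has a randomized
$O(\log K+\log n)$-approximation algorithm. Much of the later work has dealt with other scenario
sets, namely budgeted~\cite{CGKZ18,GLW22,GHW26} and convex~\cite{GKZ22} ones.

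A long list of scenarios often has a simple origin. Suppose that each item consumes known amounts of
$r$ resources, such as labor and fuel, and only the prices of the resources are uncertain. Then,
however large $K$ is, the $n\times K$ matrix of the second-stage costs has rank at most~$r$. We call
the rank of this matrix the \emph{rank of the scenario set}. The interval case reduces to rank one,
and two scenarios have rank at most two. On the other hand, the inapproximability proofs
in~\cite{KZ17} use scenario sets whose rank grows with the instance. We determine how far those lower
bounds can be strengthened by restricting the rank.

One might expect a small rank to make both problems easy to approximate, since this happens when
there is no second-stage decision. For $k=0$ and $r$ resources, the objective is a nondecreasing,
positively homogeneous function of $r+1$ nonnegative sums. For fixed $r$, an FPTAS then follows from
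the known results on approximate Pareto sets~\cite{PY00,MS13}. We show that this fails as soon as
there are two resources and a second-stage decision. We are not aware of earlier results on either
problem in terms of the rank of a discrete scenario set.

\paragraph{Our results}
The classification is given in Table~\ref{tab}. Section~\ref{secrec} deals with the recoverable
model. Three resources are enough to exclude every ratio of the form $2^{n^c}$, and in rank four no
finite ratio is possible, even for polynomially bounded costs. In rank two there is no PTAS. We then
construct a constant factor approximation algorithm for rank two, so three is the exact rank at which
approximability is lost. Section~\ref{sec2st} deals with the two-stage model. It has no FPTAS in rank
two. However, the $\Omega(\log n)$ bound of~\cite{KZ17} does not extend to any fixed rank, because we
give a PTAS for every fixed rank and an arbitrary number of scenarios.

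\begin{table}[ht]
\centering
\caption{Approximability in terms of the rank. The numbers $K$, $p$ and $k$ are a part of the input.
The lower bounds assume P$\neq$NP; those for ranks two and three use exponentially large
costs.}\label{tab}
\medskip
\begin{tabular}{c|l|l}
Rank & \textsc{Recoverable Selection} & \textsc{Two-Stage Selection}\\ \hline
1 & polynomial~\cite{KZ17} & polynomial~\cite{KZ17}\\
2 & no ratio below $5/4$; ratio $100$ (Thms.~\ref{thm2}, \ref{thmapx})
  & no FPTAS; PTAS (Thms.~\ref{thmnof}, \ref{thmptas})\\
3 & no ratio $2^{n^c}$ (Thm.~\ref{thm3}) & no FPTAS; PTAS\\
fixed $r\geq 4$ & no finite ratio (Thm.~\ref{thm4}) & no FPTAS; PTAS
\end{tabular}
\end{table}

Several known ideas enter the proofs. The reduction for rank three rests on Schnyder's
theorem~\cite{S89}. The one for rank four is in the spirit of the hardness results for
three-dimensional polytopes in~\cite{DG97}. The one for rank two starts from a planar version of the
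graph balancing gadget of~\cite{EKS14}. Patching two adjacent solutions along a part of a cycle was
used for budgeted matchings in~\cite{BBGS11}; here the covering constraints require a different choice
of that part. The PTAS uses kernels~\cite{AHV04}, their repeated removal~\cite{AHY08}, and rounding by
colorings of low discrepancy~\cite{BS84,MWW93}.

\section{Problems formulation}

For a vector $x\in\mathbb{R}^E$ and $A\subseteq E$ we write $x(A)=\sum_{e\in A}x_e$. We also write
$[t]^+=\max\{t,0\}$, and $\log$ has base~2. An instance consists of the first-stage cost vector $C$, a
number $p\in\{1,\dots,n\}$, and a second-stage cost vector $c^S$ for each scenario
$S\in\mathcal{U}=\{S_1,\dots,S_K\}$. All costs are nonnegative rational numbers written in binary.
They can be made integral by scaling. In the recoverable model we are also given
$k\in\{0,\dots,p\}$. The problems are
\begin{align*}
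\textsc{Two-Stage Selection}:\quad opt_1&=\min_{|X|\leq p}\Big(C(X)+\max_{S\in\mathcal{U}}
 \min_{\substack{Y\subseteq E\setminus X\\ |Y|=p-|X|}}c^S(Y)\Big),\\
\textsc{Recoverable Selection}:\quad opt_2&=\min_{|X|=p}\Big(C(X)+\max_{S\in\mathcal{U}}
 \min_{\substack{|Y|=p\\ |Y\setminus X|\leq k}}c^S(Y)\Big).
\end{align*}
For $|Z|\geq h$, let $\sigma^S_h(Z)$ be the total cost of the $h$ cheapest items of $Z$ under~$S$.
Counting those of them that cost more than $\tau$ gives
\begin{equation}\label{eqint}
\sigma_h^S(Z)=\int_0^\infty\big[h-|\{e\in Z: c^S_e\leq\tau\}|\big]^+\,d\tau .
\end{equation}

The rank of $\mathcal{U}$ is the dimension of the linear span of the vectors $c^S$. In rank one, all
these vectors are dominated by one of them, and the algorithms of~\cite{KZ17} for interval costs
apply. In rank two, they generate a pointed cone in a plane, which has two extreme rays. This gives
the following property.

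\begin{pro}\label{pro2}
If $\mathcal{U}$ has rank at most two, then one can find in polynomial time two of its cost vectors
$a,b$ and numbers $\alpha_S,\beta_S\geq 0$ such that $c^S=\alpha_S a+\beta_S b$ for all
$S\in\mathcal{U}$.
\end{pro}

The reductions use four published facts.
\begin{itemize}
\item[(F1)] \textsc{Vertex Cover} is NP-complete for planar graphs of maximum degree
three~\cite{GJ77}.
\item[(F2)] Satisfiability is NP-complete for formulas with a planar variable--clause incidence graph,
in which each clause has two or three literals and each variable occurs in at most three clauses and
with both signs~\cite{DJPSY94}. We call such formulas \emph{restricted}.
\item[(F3)] Given a planar graph of maximum degree at most four, one can find in polynomial time a
subdivision of it that is a subgraph of a square grid of polynomial size~\cite{V81}.
\item[(F4)] Given a planar graph on $N$ vertices, one can find in polynomial time three numberings
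$\pi_1,\pi_2,\pi_3$ of the vertices by $1,\dots,N$ such that, for each edge $uv$ and each vertex
$w\notin\{u,v\}$, we have $\pi_i(w)>\max\{\pi_i(u),\pi_i(v)\}$ for some~$i$~\cite{S89,S90}.
\end{itemize}

\section{Robust recoverable selection}\label{secrec}

We start with the lower bounds for ranks three and four.

\begin{thm}\label{thm3}
For every positive integer constant $c$, it is NP-hard to approximate \textsc{Recoverable Selection}
within $2^{n^c}$, even if $\mathcal{U}$ has rank at most three, all first-stage costs are zero and
$k=p-1$.
\end{thm}
\begin{proof}
Let $G$ be a planar graph on $N$ vertices and let $1\leq p\leq N$. We ask whether $G$ has a vertex
cover of size at most~$p$. Create $p$ items for each vertex, called its copies, so that $n=pN$. Set
$C=0$, $k=p-1$ and $M=3p\,2^{n^c}+1$. Take the numberings from (F4). For each edge $uv$ form a
scenario under which every copy of a vertex $w$ costs
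\[
\sum_{i=1}^3 M^{\pi_i(w)}\cdot M^{-\max\{\pi_i(u),\pi_i(v)\}}.
\]
All scenarios are nonnegative combinations of the same three positive vectors. The above cost is at
most $3$ if $w\in\{u,v\}$, and at least $M$ otherwise.

Suppose that a cover of size at most $p$ exists, and let $X$ be a set of $p$ items containing a copy
of each of its vertices. Under the scenario of $uv$, let $Y$ consist of all copies of an end of $uv$
that lies in the cover. Then $|Y\setminus X|\leq p-1$, so $opt_2\leq 3p$. Suppose now that no such
cover exists. For every $X$ there is an edge $uv$ such that $X$ contains no copy of $u$ or~$v$. Every
feasible $Y$ shares an item with $X$, so $opt_2\geq M>2^{n^c}\cdot 3p$. All numbers have polynomially
many bits, and the theorem follows from (F1).
\end{proof}

\begin{thm}\label{thm4}
Deciding whether $opt_2=0$ is strongly NP-hard, even if $\mathcal{U}$ has rank at most four, all
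first-stage costs are zero and $k=p-1$.
\end{thm}
\begin{proof}
Let $Q(x,y)=x^2+xy+y^2$. This form is a positive integer on $\mathbb{Z}^2\setminus\{0\}$. It equals
$1$ exactly at $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$, and these three pairs are different modulo~2.

Take a graph from (F1), draw it by (F3), and multiply all coordinates by~4. Each edge becomes a grid
path of even length. On each path choose one unit segment, either from $(x,y)$ to $(x+1,y)$ with
$x\equiv 2\pmod 4$, or from $(x,y)$ to $(x,y+1)$ with $y\equiv2\pmod 4$. Replace it with two segments
through $(x,y+1)$ in the first case, and through $(x+1,y)$ in the second one. The new points are
distinct and lie on no path. We get a graph $G'$ on points of $\mathbb{Z}^2$ with $Q(u-v)=1$ for each
edge $uv$. It arises by subdividing each original edge an even number of times. Subdividing an edge
twice raises the vertex cover number by exactly one, so \textsc{Vertex Cover} is NP-hard for such
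graphs~$G'$.

Apply the construction of Theorem~\ref{thm3} to $G'$, but let a copy of $w$ cost $Q(2w-u-v)-1$ under
the scenario of~$uv$. Since $2w-u-v\equiv u-v\not\equiv 0\pmod 2$, this is a nonnegative integer. It
is zero if and only if $2w-u-v=\pm(u-v)$, that is, $w\in\{u,v\}$. As a function of $w=(w_1,w_2)$, it
is a linear combination of $Q(w)$, $w_1$, $w_2$ and~$1$. So the rank is at most four, and the costs
are polynomially bounded. As before, $opt_2=0$ if and only if $G'$ has a vertex cover of size at
most~$p$.
\end{proof}

In rank two this approach breaks down. The relevant scenarios can be ordered so that each item is
affordable, roughly, on an interval of them, and covering points by intervals is easy. The hardness
must come from the costs at the two ends of an interval. The next lemma exploits them. It will be used
for both models.

\begin{lem}\label{lemgad}
Given a restricted formula $\varphi$, one can compute in polynomial time a number $m$ with the
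following property. For each integer $M\geq5$ one can construct, in time polynomial in $|\varphi|$ and
$\log M$, a set of $4m$ items and a scenario set of rank at most two such that, with
$\sigma(Z)=\max_S\sigma^S_m(Z)$:
\begin{itemize}
\item[(a)] if $\varphi$ is satisfiable, then $\sigma(Z)\leq 4+2m/M$ for some set $Z$ of $3m$ items;
\item[(b)] if $\varphi$ is not satisfiable, then $\sigma(Z)\geq5$ for every set $Z$ of $3m$ items;
\item[(c)] there is a scenario under which all but $m$ items cost at least $M$.
\end{itemize}
\end{lem}
\begin{proof}
\emph{An edge assignment problem.} By (F3), the incidence graph of $\varphi$ has a subdivision $H$
contained in the grid $\{1,\dots,s\}^2$. Let $m$ be the number of edges of~$H$. Each edge gets a weight
at each of its two ends. At a subdivision vertex and at a clause with two literals, all weights
are~2. At a clause with three literals, all weights are~1. At a variable, the edge of an occurrence
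has weight 2 if it is the only occurrence with its sign, and weight 1 otherwise. An \emph{assignment}
gives each edge to one of its ends. The \emph{load} of a vertex is the total weight, at this vertex, of
the edges it receives.

An assignment with all loads at most 2 exists if and only if $\varphi$ is satisfiable. Given
satisfying truth values, consider the path of each occurrence. Give each of its edges to the end
closer to the variable if the literal is true, and to the other end otherwise. All loads are then at
most~2. Conversely, assume that all loads are at most~2. Each clause fails to receive one of its
edges. A subdivision vertex receives at most one edge, so the last edge of that path goes to the
variable. No variable receives edges of both signs. Hence all these literals can be made true.

\emph{An order of the edges.} Give the vertex $(x,y)$ the \emph{position} $2(s+1)x+2(s+2)y$. The
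positions are distinct positive even numbers. We say that an edge \emph{starts} at its end with the
smaller position and \emph{stops} at the other one. The positions of these two ends differ by $2s+2$
or $2s+4$. Number the edges $1,\dots,m$ lexicographically by their start and stop positions
$(\ell_j,\rho_j)$. Then
\begin{equation}\label{eqfifo}
\ell_1\leq\dots\leq\ell_m\quad\text{and}\quad\rho_1\leq\dots\leq\rho_m,
\end{equation}
because $\ell_i<\ell_j$ implies $\rho_i\leq\ell_i+2s+4\leq\ell_j+2s+2\leq\rho_j$. At most two edges
start at a vertex, at most two stop there, and its degree is at most three. At each vertex we
\emph{mark} one incident edge. If two edges start there, we mark the one with the larger number. If
two edges stop there, we mark the one with the smaller number. Otherwise the choice is arbitrary.

\emph{Items and scenarios.} Let $T=\rho_m+2$. There is a scenario $S_t$ for $t=0$, for $t=T$, and for
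each vertex position~$t$. An item is described by even numbers $\ell\leq\rho$ and by \emph{end costs}
$\xi,\eta\in\{0,\dots,4\}$. Its cost under $S_t$ is
\[
(\xi+1/M)M^{\ell}\cdot M^{-t}+(\eta+1/M)M^{-\rho}\cdot M^{t}.
\]
So the rank is at most two. Call the item \emph{available} at $t$ if $\ell\leq t\leq\rho$. An
unavailable item costs at least~$M$. The \emph{ideal cost} of an available item consists of $\xi$ if
$t=\ell$, plus $\eta$ if $t=\rho$. As $M\geq5$, its true cost exceeds the ideal one by an amount in
$[0,2/M]$.

Each edge $j$ yields four items. Two of them are \emph{fillers}, with the intervals $[0,\ell_j-2]$ and
$[\rho_j+2,T]$ and zero end costs. The other two are \emph{edge items} with the interval
$[\ell_j,\rho_j]$, and they represent the two ways of assigning the edge. The end cost of an edge item
at an end $v$ is a sum of two terms. The first is 2 if edge $j$ is marked at $v$, and 0 otherwise. The
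second is the weight of edge $j$ at $v$ if the item assigns the edge to $v$, and 0 otherwise. Only $m$
fillers are available at $0$, which proves~(c).

To prove (a), let $Z$ consist of all fillers and of the edge items of an assignment with loads at
most~2. Under each scenario, exactly one item of $Z$ per edge is available. The total ideal cost of
these $m$ items is 0 at $0$ and at~$T$. At a vertex it equals 2 plus the load. So
$\sigma(Z)\leq4+2m/M$.

To prove (b), assume that $|Z|=3m$ and $\sigma(Z)<5$. Let $Y_t$ consist of the $m$ cheapest items of
$Z$ under $S_t$. All of them are available at~$t$. The scenarios $S_0$ and $S_T$ force $Z$ to contain
all $2m$ fillers. So the numbers $n_j$ of the edge items of edge $j$ in $Z$ add up to~$m$.

Consider a vertex $v$ with position~$t$. By~(\ref{eqfifo}), the edges with $\ell_j\leq t\leq\rho_j$
have consecutive numbers, say $i+1,\dots,i'$. Exactly $m-(i'-i)$ fillers are available at~$t$. Hence
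$Y_t$ contains at least $i'-i$ edge items of the edges $i+1,\dots,i'$. It contains at most one edge
item of the edge marked at $v$, since the two together cost at least $2+3=5$.

We show by induction that $n_1+\dots+n_j\geq j$ for all~$j$. Apply the above to the vertex $v$ at
which edge $j$ starts. Then $i<j$, and $i'$ is the last edge starting at~$v$. So either $j=i'$, or
$j=i'-1$ and edge $i'$ is marked at~$v$. In both cases $n_{i+1}+\dots+n_j\geq j-i$, and the induction
hypothesis for $i$ completes the step. The symmetric argument, with the vertex at which edge $j$
stops, gives $n_j+\dots+n_m\geq m-j+1$. As the total is $m$, we get $n_j=1$ for all~$j$.

Thus $Z$ defines an assignment. At the position $t$ of a vertex, exactly $m$ items of $Z$ are
available, so they form~$Y_t$. Their cost is at least 2 plus the load and less than~5. Hence all loads
are at most 2, and $\varphi$ is satisfiable.
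\end{proof}

\begin{thm}\label{thm2}
For every $\varepsilon>0$, it is NP-hard to approximate \textsc{Recoverable Selection} within
$5/4-\varepsilon$, even if $\mathcal{U}$ has rank at most two, $p=n/2$ and $k=n/3$.
\end{thm}
\begin{proof}
Take the items of Lemma~\ref{lemgad} with zero first-stage costs. Add $2m$ spare items, which cost 5 in
the first stage and 0 under every scenario. This does not change the rank. Set $p=3m$ and $k=2m$. A
solution $X$ containing a spare item costs at least~5. Any other solution costs exactly $\sigma(X)$,
because $m$ of its items must be kept and the rest can be exchanged for the spare ones. So
$opt_2\leq4+2m/M$ if $\varphi$ is satisfiable, and $opt_2\geq5$ otherwise. It remains to take
$M\geq 5+m/\varepsilon$ and to use (F2).
\end{proof}

Large costs cannot be avoided in Theorem~\ref{thm2}, unless NP has quasi-polynomial algorithms.
Suppose that the costs are integers not greater than~$W$. Round the positive entries of $a$ and $b$ in
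Property~\ref{pro2} up to powers of $1+\varepsilon$. This leaves $O(\varepsilon^{-2}\log^2W)$ types
of items. We can enumerate how many items of each type are chosen, and take those with the least
first-stage costs.

In the rest of this section we construct a constant factor approximation algorithm for rank two and
arbitrary costs. No attempt is made to optimize the constant. Let $h=p-k$, and fix a positive number
$V\geq opt_2$. Using Property~\ref{pro2}, define
\[
i_e=\lceil\log a_e\rceil,\quad j_e=\lceil\log b_e\rceil,\quad
I_S=\lceil\log(V/\alpha_S)\rceil,\quad J_S=\lceil\log(V/\beta_S)\rceil,
\]
where $\log0=-\infty$ and $\log(V/0)=+\infty$. For an integer $d\geq0$ let
$B^S_d=\{e: i_e\leq I_S-d,\ j_e\leq J_S-d\}$. Then
\begin{equation}\label{eqbox}
\{e:c^S_e\leq 2^{-d}V\}\subseteq B^S_d\subseteq\{e:c^S_e\leq4\cdot2^{-d}V\}.
\end{equation}
Choose one scenario for each componentwise minimal pair $(I_S,J_S)$. Label these scenarios $1,\dots,T$
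so that $I_1>\dots>I_T$ and $J_1<\dots<J_T$. For every $S\in\mathcal{U}$ there is $t$ such that
$B^t_d\subseteq B^S_d$ for all~$d$. Let $E'=\bigcup_tB^t_0$. An item $e\in E'$ belongs to $B^t_0$ if
and only if $\ell_e\leq t\leq\rho_e$, where
\[
\ell_e=\min\{t:J_t\geq j_e\},\qquad\rho_e=\max\{t:I_t\geq i_e\}.
\]
Put $D=\lceil\log n\rceil$ and consider the following conditions on $x\in[0,1]^{E'}$:
\begin{align}
&x(E')\leq p,\qquad\sum_{e\in E'}C_ex_e\leq V,\qquad x_e=0\ \text{ if }C_e>V,\label{lp1}\\
&x(B^t_0)\geq h,\qquad\sum_{d=1}^D2^{-d}\,[h-x(B^t_d)]^+\leq2,\qquad t=1,\dots,T.\label{lp2}
\end{align}
They can be written as a linear program of polynomial size. This program is feasible. Indeed, an
optimal solution $X^*$ has $\sigma^t_h(X^*)\leq V$, so $|X^*\cap B^t_0|\geq h$. By~(\ref{eqbox}), the
integrand in~(\ref{eqint}) is at least $[h-|X^*\cap B^t_d|]^+$ for $2^{-d-1}V<\tau\leq2^{-d}V$. Hence
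the characteristic vector of $X^*\cap E'$ satisfies (\ref{lp1}) and (\ref{lp2}).

The rounding must keep both $x(E')\leq p$ and $x(B^t_0)\geq h$ without any violation. The next lemma
makes this possible. A \emph{curve} from $u$ to $v$ is a continuous, piecewise linear real function on
a closed interval, with the first value $u$ and the last value~$v$. Its \emph{pieces} are its
restrictions to subintervals, possibly to single points.

\begin{lem}\label{lempair}
Let $W_1,\dots,W_N$ be curves such that, cyclically, each one ends at the value at which the next one
begins. They can be cut into pieces and arranged into at most $N$ pairs, so that each pair consists of
a piece from some $u$ to some $v$ and a piece from $v$ to~$u$.
\end{lem}
\begin{proof}
We use induction on~$N$. If some curve begins and ends at the same value, pair it with a single point
and remove it. Otherwise two cyclically consecutive curves, from $u$ to $v$ and from $v$ to $w$, go in
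opposite directions. If $|w-v|\leq|u-v|$, then the first one takes the value~$w$. Cut it there, and
pair its piece from $w$ to $v$ with the second curve. If $|w-v|>|u-v|$, cut the second curve at the
value $u$, and pair its piece from $v$ to $u$ with the first curve. In both cases one piece from $u$
to $w$ is left in place of two curves.
\end{proof}

A \emph{strip} is a set of the form $\{e\in E':i_e=i,\ j_e\leq j\}$ or
$\{e\in E':j_e=j,\ i_e\leq i\}$.

\begin{lem}\label{lemflow}
Given $x\in[0,1]^{E'}$ satisfying~(\ref{lp1}), one can find in polynomial time a set $X\subseteq E'$
such that $|X|\leq p$, $C(X)\leq20V$, and
\begin{equation}\label{eqround}
|X\cap B^t_0|\geq\lfloor x(B^t_0)\rfloor\ \text{ for all }t,\qquad
|X\cap A|\leq x(A)+3\ \text{ for every strip }A.
\end{equation}
\end{lem}
\begin{proof}
We build a network with the nodes $o_0,\dots,o_T$ and $u_e,w_e$ for $e\in E'$. It has the following
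arcs.
\begin{itemize}
\item A \emph{line arc} $(o_t,o_{t-1})$ for each $t\geq1$, and an \emph{item arc} $(u_e,w_e)$ for each
$e\in E'$.
\item For each class of items with the same $j_e$, a path that leaves $o_{\ell_e-1}$ and visits their
nodes $u_e$ in the order of nonincreasing~$i_e$.
\item For each class of items with the same $i_e$, a path that visits their nodes $w_e$ in the order
of nondecreasing $j_e$ and then enters $o_{\rho_e}$.
\end{itemize}
The paths are well defined, since $\ell_e$ depends only on $j_e$, and $\rho_e$ only on~$i_e$. Every
vector $y\in\mathbb{R}^{E'}$ of flows on the item arcs extends uniquely to a circulation. The line arc
$(o_t,o_{t-1})$ then carries $y(B^t_0)$. For every nonempty strip $A$ there is a path arc that carries
$y(A)$. Together with the item arcs of $A$, this arc forms the boundary of one of the node sets
$\{u_e:e\in A\}$ and $\{w_e:e\in A\}$.

Round the flow of each arc in the circulation of $x$ down and up, and let $P$ be the polytope of
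circulations between these bounds. Its vertices are integral, and their item sets
satisfy~(\ref{eqround}) and contain only items with $C_e\leq V$. Find a vertex $y$ of
$P\cap\{y(E')\leq p\}$ that minimizes $\sum_eC_ey_e$. This sum is at most~$V$. If $y$ is integral, we
are done. Otherwise $y$ lies inside an edge of~$P$. So its circulation is $f+\lambda\chi$, where
$0<\lambda<1$, the vector $\chi$ is the signed incidence vector of a simple cycle, and $f$ and
$f+\chi$ are vertices of~$P$. Let $X_0$ and $X_1$ be their item sets, with the direction of the cycle
chosen so that $g=|X_0|-|X_1|\geq0$. We have
\[
(1-\lambda)C(X_0)+\lambda C(X_1)\leq V,\qquad|X_1|\leq|X_0|-\lambda g\leq p.
\]
If $|X_0|\leq p$, we return the cheaper of the two sets. If $\lambda\geq1/4$, we return~$X_1$. So assume
that $\lambda<1/4$ and $\Delta=|X_0|-p\geq1$. Note that $\Delta\leq\lambda g$. Let
$N=\lfloor1/(4\lambda)\rfloor$. Then $1/(8\lambda)\leq N\leq n$.

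Give the nodes $o_t$, $u_e$ and $w_e$ the \emph{levels} $t$, $\ell_e-1$ and $\rho_e$, respectively.
Regard the cycle as a circle on which each arc has length one, and interpolate the level linearly. In
the direction of the cycle, the level increases on the arcs of the items in $X_1\setminus X_0$. It
decreases on those in $X_0\setminus X_1$, and it is constant on the path arcs. Spread the cost $C_e$ and
the \emph{gain} $-1$ uniformly over the arc of each $e\in X_1\setminus X_0$. Spread the gain $+1$ over
the arc of each $e\in X_0\setminus X_1$. The total gain is~$g$.

Cut the circle into $N$ consecutive parts, each of cost at most $C(X_1)/N$, and apply
Lemma~\ref{lempair} to the level function on these parts. Some pair of pieces $W,W'$ has gain at least
$g/N\geq4\lambda g\geq4\Delta$. Its cost is at most $2C(X_1)/N\leq16\lambda C(X_1)$. At most four arcs
are covered by $W\cup W'$ only partially. Let $\Omega$ consist of the fully covered arcs, and of those
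partially covered arcs on which the level increases. Then $\Omega$ is the whole cycle or a union of at
most two disjoint paths. Let $\chi'$ be the restriction of $\chi$ to $\Omega$, and let $X$ be the set of
items whose arcs have value 1 in $f+\chi'$. On each arc, $f+\chi'$ agrees with $f$ or with $f+\chi$, so
it lies between the bounds defining~$P$.

Each partially covered arc changes the gain by less than~1. Hence $|X_0|-|X|>4\Delta-4\geq\Delta-1$,
and so $|X|\leq p$. Moreover,
\[
C(X)\leq C(X_0)+16\lambda C(X_1)+4V\leq20V.
\]
The pieces $W$ and $W'$ together cross a generic level in $(t-1,t)$ equally often upwards and downwards.
Passing to $\Omega$ can only add upward crossings and remove downward ones. The only arcs that cross
this level are the item arcs of $B^t_0$ and the line arc $(o_t,o_{t-1})$. Therefore
\[
|X\cap B^t_0|-|X_0\cap B^t_0|-\chi'(o_t,o_{t-1})\geq0,
\]
which gives $|X\cap B^t_0|\geq(f+\chi')(o_t,o_{t-1})\geq\lfloor x(B^t_0)\rfloor$. Finally, the net flow
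of $\chi'$ out of any node set lies in $[-2,2]$. So, for a nonempty strip $A$, the number $|X\cap A|$
exceeds the value of $f+\chi'$ on the path arc of $A$ by at most~2. That value is at most
$\lceil x(A)\rceil$.
\end{proof}

\begin{thm}\label{thmapx}
If $\mathcal{U}$ has rank at most two, then \textsc{Recoverable Selection} has a deterministic
polynomial time $100$-approximation algorithm.
\end{thm}
\begin{proof}
Solve (\ref{lp1})--(\ref{lp2}) and let $X$ be the set given by Lemma~\ref{lemflow}. Then
$|X\cap B^t_0|\geq h$ for all~$t$. The set $B^t_{d-1}\setminus B^t_d$ is a disjoint union of two,
possibly empty, strips. Hence (\ref{eqround}) yields $|X\cap B^t_d|\geq x(B^t_d)-6d-1$.

Fix $S\in\mathcal{U}$, and take $t$ with $B^t_d\subseteq B^S_d$ for all~$d$. By~(\ref{eqbox}), the
integrand in~(\ref{eqint}) vanishes for $\tau\geq4V$. It is at most $[h-|X\cap B^t_d|]^+$ for
$4\cdot2^{-d}V\leq\tau<8\cdot2^{-d}V$, and it never exceeds $h\leq2^D$. Thus
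\[
\sigma^S_h(X)\leq4V\Big(1+\sum_{d=1}^D2^{-d}\big([h-x(B^t_d)]^++6d+1\big)\Big)\leq4V(1+2+13)=64V.
\]
The $p$ cheapest items of $E$ cost at most $V$ in the first stage, and the same is true under each
scenario. So we can extend $X$ to $p$ items at an extra cost of at most~$V$. Under $S$, we keep the $h$
cheapest items of $X$ and extend them to $p$ items, again at an extra cost of at most~$V$. The total
cost is at most $86V$.

We may assume that the costs are integers. Run the above procedure for $V=(8/7)^i/100$,
$i=0,1,\dots$, up to the first value that exceeds the sum of all costs. Skip the values for which the
program is infeasible, and return the best solution found. If $opt_2=0$, the first value gives a
solution of cost less than 1, hence of cost~0. Otherwise some value satisfies
$opt_2\leq V\leq\frac87opt_2$, and $86\cdot\frac87<100$.
\end{proof}

\section{Robust two-stage selection}\label{sec2st}

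The construction for rank two also gives a lower bound for the second model.

\begin{thm}\label{thmnof}
Unless P=NP, \textsc{Two-Stage Selection} has no FPTAS, even if $\mathcal{U}$ has rank at most two, all
first-stage costs are equal and $p=n/2$.
\end{thm}
\begin{proof}
Take the $4m$ items of Lemma~\ref{lemgad} for $M=5m+5$. Set all first-stage costs to 5, and $p=2m$. A
solution with $|X|>m$ costs at least $5m+5$. If $|X|<m$, then more than $m$ items are bought in the
second stage, so the cost is at least $M=5m+5$ by~(c). If $|X|=m$, then the cost is
$5m+\sigma(E\setminus X)$. Hence $opt_1<5m+4.5$ if $\varphi$ is satisfiable, and $opt_1\geq5m+5$
otherwise. The ratio $1+1/(10m+10)$ separates these two cases.
\end{proof}

We now show that, for a fixed rank, this bound cannot be raised to any constant greater than~1. Fix an
upper bound $r$ on the rank and a rational $\varepsilon\in(0,1]$. All running times below are
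polynomial for fixed $r$ and~$\varepsilon$.

Let $q=n-p$ and $A^S_\tau=\{e\in E:c^S_e>\tau\}$ for $\tau\geq0$. An optimal completion of $X$ buys all
the items of $E\setminus X$ except the $q$ most expensive ones. So it buys
$[|A^S_\tau\setminus X|-q]^+$ items that cost more than~$\tau$. The cost of $X$ is therefore the value,
at its characteristic vector, of the convex function
\begin{equation}\label{eqF}
\Psi(x)=\sum_{e\in E}C_ex_e+\max_{S\in\mathcal{U}}\int_0^\infty
\Big[\sum_{e\in A^S_\tau}(1-x_e)-q\Big]^+d\tau .
\end{equation}
Each integral is a sum of at most $n$ terms, so $\Psi$ can be minimized by linear programming. Sets
with $|X|>p$ may be allowed, since any $p$ of their items form a solution that is not more expensive.

There are at most $K(n+1)$ different sets $A^S_\tau$. The items can be represented by points of
$\mathbb{R}^r$ so that these sets are cut off by halfspaces. Halfspaces have VC-dimension $r+1$. Hence
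the sets $A^S_\tau$ have at most $(m+1)^{r+1}$ different intersections with any set of $m$ items (see,
e.g.,~\cite[Chapter~10]{M02}).

The next two lemmas adapt known techniques, from~\cite{AHV04} and from~\cite{BS84,MWW93},
respectively. Let $\nu=r+\lceil2r/\varepsilon\rceil^r$.

\begin{lem}\label{lemker}
For every nonempty $G\subseteq E$ one can find in polynomial time a nonempty set $R\subseteq G$, called
a \emph{kernel} of $G$, such that $|R|\leq\nu$ and
$\max_{e\in G}c^S_e\leq(1+\varepsilon)\max_{e\in R}c^S_e$ for all $S\in\mathcal{U}$.
\end{lem}
\begin{proof}
The vectors $(c^S_e)_{S\in\mathcal{U}}$, $e\in G$, span a space of dimension $r'\leq r$. If $r'=0$, any
one item forms a kernel. Otherwise fix coordinates in this space, and find by enumeration $r'$ of the
vectors whose determinant has the largest absolute value. By Cramer's rule, the coordinates of all the
vectors in this basis lie in $[-1,1]^{r'}$. Divide this cube into at most
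$\lceil2r/\varepsilon\rceil^r$ cells of side at most $\varepsilon/r$. Let $R$ consist of the basis
items and of one item from each nonempty cell. If $e'\in R$ is in the cell of $e$, then
$c^S_e\leq c^S_{e'}+r'\cdot(\varepsilon/r)\max_{f\in R}c^S_f$.
\end{proof}

\begin{lem}\label{lemdisc}
There is a constant $\kappa$, depending only on $r$, with the following property. Given $G\subseteq E$
and $y\in[0,1]^G$ with $y(G)\leq\mu$, where $\mu\geq1$, one can find in polynomial time $Y\subseteq G$
such that $C(Y)\leq\sum_{e\in G}C_ey_e$ and
$|Y\cap A^S_\tau|\geq y(G\cap A^S_\tau)-\kappa\mu^{3/4}$ for all $S$ and~$\tau$.
\end{lem}
\begin{proof}
Round $y$ down to multiples of $2^{-D}$, where $D=\lceil\log n\rceil$. Every set loses at most~1. Then
perform the following step for $j=D,\dots,1$. Consider the entries that are odd multiples of $2^{-j}$.
If their number is odd, decrease one of them by $2^{-j}$. Split the remaining $m$ entries into pairs. In
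each pair, increase one entry and decrease the other by $2^{-j}$. The entries stay in $[0,1]$ and
$y(G)$ never grows, so $m\leq2^j\mu$.

If the directions in the pairs are random and independent, then by Hoeffding's inequality the sum over
a given set changes by more than $2^{-j}\sqrt{m\ln(4(m+1)^{r+1})}$ with probability at most
$\frac12(m+1)^{-r-1}$. Only $(m+1)^{r+1}$ sets have to be considered. So the method of conditional
probabilities finds directions for which every sum changes by $O(2^{-j}m^{3/4})$ in absolute value.
Reversing all directions preserves this bound, and one of the two choices does not increase
$\sum_eC_ey_e$. At the end $y$ is integral, and every set has lost at most
$1+\sum_{j\geq1}2^{-j}\big(1+O((2^j\mu)^{3/4})\big)=O(\mu^{3/4})$.
\end{proof}

The error in Lemma~\ref{lemdisc} depends on the total mass~$\mu$, while in~(\ref{eqF}) an error of one
item can already be too expensive. The following lemma removes the error completely, at the price of a
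slightly larger cost threshold.

\begin{lem}\label{lemmain}
There is a constant $\Lambda\geq1$, depending only on $r$ and $\varepsilon$, with the following
property. Given $x\in[0,1]^E$, one can find in polynomial time $X\subseteq E$ such that
\begin{align}
C(X)&\leq(1+\varepsilon)\sum_{e\in E}C_ex_e+\Lambda\max\{C_e:0<x_e<1\},\label{eqm1}\\
|A^S_{(1+\varepsilon)\tau}\setminus X|&\leq\sum_{e\in A^S_\tau}(1-x_e)
\qquad\text{for all }S\in\mathcal{U},\ \tau\geq0,\label{eqm2}
\end{align}
where the maximum of the empty set is~$0$.
\end{lem}
\begin{proof}
Put into $X$ all items with $x_e\geq1/(1+\varepsilon)$, and let
$F=\{e:0<x_e<1/(1+\varepsilon)\}$. For $e\in F$ we have
\begin{equation}\label{eqslack}
1-x_e\geq\varepsilon x_e\quad\text{and}\quad1-x_e\geq\varepsilon/2.
\end{equation}
Remove a kernel from $F$, then a kernel of the remaining set, and so on. Stop after $L$ kernels, or
earlier if nothing is left. The constant $L\geq1$ is specified below. Put the set $R$ of the removed
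items into $X$, and let $G=F\setminus R$.

Next we assign a \emph{depth} $\theta_e$ to each $e\in G$. Start with the residual values $x_e$,
$e\in G$, and a clock set to~0. In one round, take a kernel of the items whose residual values are
positive, and let $\delta$ be the least residual value in this kernel. Subtract $\delta$ from the value
of each kernel item, and advance the clock by~$\delta$. The items whose values have just reached zero
get the current time as their depth. There are at most $n$ rounds. A round of length $\delta$ removes a
total value of at most $\nu\delta$, so
\begin{equation}\label{eqdepth}
x(\{e\in G:\theta_e\leq\theta\})\leq\nu\theta\qquad\text{for all }\theta\geq0.
\end{equation}
Let $G_0=\{e\in G:\theta_e\leq1\}$ and $G_i=\{e\in G:2^{i-1}<\theta_e\leq2^i\}$ for $i\geq1$. Apply
Lemma~\ref{lemdisc} to each nonempty $G_i$ with $y=(1+\varepsilon)x$ and $\mu=2^{i+1}\nu$, as allowed
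by~(\ref{eqdepth}). Add the resulting sets to~$X$. Inequality~(\ref{eqm1}) holds with $\Lambda=\nu L$.

Fix $S$ and $\tau$, and write $A=A^S_\tau$ and $A'=A^S_{(1+\varepsilon)\tau}\subseteq A$. For $e\in A$
let $s_e=-x_e$ if $e\in A'\setminus X$, and $s_e=1-x_e$ otherwise. Inequality~(\ref{eqm2}) says that
$s(A)\geq0$. Only the items of $A'\cap G$ can have $s_e<0$. So assume that this set is nonempty, and let
$e^*$ be its item of the largest depth~$\theta$.

Every kernel of a set containing $e^*$ has an item of cost at least $c^S_{e^*}/(1+\varepsilon)>\tau$,
that is, an item of~$A$. This has two consequences. First, each of the $L$ kernels forming $R$
meets~$A$, so $s(A\cap R)\geq L\varepsilon/2$ by~(\ref{eqslack}). Second, each round up to time
$\theta$ subtracts its length from some item of $A\cap G$, so $x(A\cap G)\geq\theta$.

The set $A'$ meets only classes $G_i$ with $2^i\leq2\theta+1$. The errors of Lemma~\ref{lemdisc} over
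these classes form a geometric series. Hence
\[
|X\cap A'\cap G|\geq(1+\varepsilon)\,x(A'\cap G)-\kappa'(\theta+1)^{3/4},
\]
where $\kappa'$ depends only on $r$ and~$\varepsilon$. Using~(\ref{eqslack}) again, we get
\begin{align*}
s(A\cap G)&=\sum_{e\in(A\setminus A')\cap G}(1-x_e)+|X\cap A'\cap G|-x(A'\cap G)\\
&\geq\varepsilon\,x(A\cap G)-\kappa'(\theta+1)^{3/4}\ \geq\ \varepsilon\theta-\kappa'(\theta+1)^{3/4}.
\end{align*}
For all $\theta\geq0$ the last expression is at least $-\kappa''$, where $\kappa''>0$ depends only on
$r$ and $\varepsilon$, and not on~$L$. The choice $L=\lceil2\kappa''/\varepsilon\rceil$ gives
$s(A)\geq0$.
\end{proof}

\begin{thm}\label{thmptas}
For every fixed $r$, \textsc{Two-Stage Selection} with scenario sets of rank at most $r$ has a
deterministic PTAS.
\end{thm}
\begin{proof}
Let $\gamma=\lceil\Lambda/\varepsilon\rceil$. We evaluate all solutions with fewer than $\gamma$ items
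directly, so assume that an optimal solution $X^*$ has at least $\gamma$ items. By enumeration we may
assume that we know a set $H$ of its $\gamma$ items with the largest first-stage costs. Let
$C_{\min}=\min_{e\in H}C_e$, so that $C_{\min}\leq opt_1/\gamma$. Minimize $\Psi$ over $[0,1]^E$ subject
to $x_e=1$ for $e\in H$, and $x_e=0$ for all $e\notin H$ with $C_e>C_{\min}$. The minimizer $x$
satisfies $\Psi(x)\leq opt_1$.

Apply Lemma~\ref{lemmain} to~$x$. The last term of~(\ref{eqm1}) is at most
$\Lambda C_{\min}\leq\varepsilon\,opt_1$. For every $S$, a change of variable and~(\ref{eqm2}) give
\begin{align*}
\int_0^\infty\big[|A^S_\tau\setminus X|-q\big]^+d\tau
&=(1+\varepsilon)\int_0^\infty\big[|A^S_{(1+\varepsilon)\tau}\setminus X|-q\big]^+d\tau\\
&\leq(1+\varepsilon)\int_0^\infty\Big[\sum_{e\in A^S_\tau}(1-x_e)-q\Big]^+d\tau .
\end{align*}
So $X$, cut down to $p$ items if necessary, costs at most
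$(1+\varepsilon)\Psi(x)+\varepsilon\,opt_1\leq(1+2\varepsilon)opt_1$.
\end{proof}

\section{Conclusions and open problems}

The two inapproximability results of~\cite{KZ17} respond very differently to a bound on the rank of the
scenario set. Assuming P$\neq$NP, and with $k$ a part of the input, the recoverable problem has no PTAS
in rank two and no ratio $2^{n^c}$ in rank three. Neither rank can be lowered. The two-stage problem
has no FPTAS in rank two, but it keeps a PTAS in every fixed rank.

Several questions remain. The best ratio for the recoverable problem in rank two lies between $5/4$
and~$100$. Our reduction for rank three uses exponentially large costs, and we do not know the
approximability in this rank when the costs are polynomially bounded. All our lower bounds for the
recoverable problem use an unbounded $k$, so they say nothing about the case where both $k$ and the rank
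are fixed. Finally, the exponent in the running time of our PTAS depends on $r$ and~$\varepsilon$. It
is open whether the dependence on $\varepsilon$ can be removed from the exponent.

\end{document}
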